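# Convex Nested Stochastic Composite Optimization Beyond Euclidean Norms: Dimension-Free $O(1/\epsilon^2)$ Complexity for Non-smooth Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Lan proved that convex nested stochastic composite optimization (NSCO) has oracle complexity $O(1/\epsilon^2)$, even with non-smooth layers. Their constants are Euclidean. For $k$ layers of width $n$ that are non-expansive in the sup-norm, such as Bellman operators, their bound can reach $n^{k-1}/\epsilon^2$. We give a method that attains the order $1/\epsilon^2$ for arbitrary norms on the layers, with constants governed by the geometry of these norms. It makes $O(k^2p^3/\epsilon^2)$ queries per layer in $\ell_p$ and Schatten-$p$ norms, $2\le p<\infty$, whatever the width. In the sup-norm and the spectral norm it makes $O(k^2\log^3 n/\epsilon^2)$. Every layer may be both stochastic and non-smooth. We also prove a lower bound valid for all methods. It shows that a logarithmic dependence on the width is unavoidable in the sup-norm. Together, the two bounds show that a Banach lattice admits a dimension-free $O(1/\epsilon^2)$ complexity exactly when it has type 2. Finally, for $\alpha$-strongly convex problems with smooth outer layers, we reduce Zhang and Lan's leading term $O(1/(\alpha^2\epsilon))$ to $O(1/(\alpha\epsilon))$.

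## 1 Introduction

### 1.1 Motivation

Nested expectations arise in dynamic programming and risk-averse optimization. They lead to the NSCO problem

$$\min_{x\in X}\ \{f(x):=f_1\circ f_2\circ\cdots\circ f_k(x)+u(x)\},\tag{1.1}$$

where $u$ is a known convex function and each layer $f_i:\mathbb R^{n_i}\to\mathbb R^{n_{i-1}}$ is seen only through noisy values and Jacobians. The argument of an outer layer is never known exactly, so the chain rule gives no unbiased subgradient.

The first methods, due to Wang, Fang and Liu [18] and Yang, Wang and Fang [19], needed smooth outer layers and were slower than one-layer stochastic approximation. Zhang and Lan [20, Section 4.2] removed both drawbacks for convex monotone layers. Their nSSD method needs $O(1/\epsilon^2)$ queries for any mixture of smooth and non-smooth layers.

Later work has gone in other directions. Jiang et al. [10] obtain $O(1/\epsilon^2)$, and $O(1/(\alpha\epsilon))$ under strong convexity, without layerwise convexity. They need mean-square smooth layers and evaluate each sample at two points. The recent paper [11] treats smooth non-convex problems. Wang and Yang [17] allow general norms in a two-layer finite-sum model whose outer functions are known and have simple conjugates. Chayti and Fakhouri [4] give a projection-free method for a known non-smooth outer function. For general non-smooth stochastic layers, the bound of [20] is the best that we know of.

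That bound contains the product of the *Euclidean* Lipschitz constants of the layers, which can be very pessimistic. A Bellman operator on $n$ states is non-expansive in $\ell_\infty$, but its Euclidean Lipschitz constant can be $\sqrt n$. This loss recurs in every layer.

Two natural remedies fail. Estimating all inner values afresh at each step avoids the loss, but costs $1/\epsilon^4$ queries. Changing the prox-functions of nSSD does not suffice either, because its analysis needs $O(\sqrt N)$ regret both for an auxiliary primal variable and for its multiplier. On the unit ball of $\ell_p^n$ with $n\ge N$, randomly signed coordinate losses force regret $N^{1-1/p}$. This exceeds $\sqrt N$ for $p>2$ and is linear for $p=\infty$. We are left with the following question.

> **Can non-smooth convex NSCO be solved with $O(1/\epsilon^2)$ queries in the norms natural to its layers, without paying a power of the width?**

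### 1.2 Our Contributions

We show that it can. Table 1 summarizes the main cases.

**Table 1.** Order of the oracle complexity for fixed depth $k$ and width $n$. The Lipschitz and noise constants equal one in the stated norm, and $X$ is a Euclidean unit ball.

| Norm on the layers | From [20] | Theorem 1 | Lower bound (Theorem 2) |
|---|---|---|---|
| $\ell_2$ | $1/\epsilon^2$ | $1/\epsilon^2$ | $1/\epsilon^2$ |
| $\ell_p$, Schatten-$p$, $2<p<\infty$ | $n^{(k-1)(1-2/p)}/\epsilon^2$ | $\min\{p,\log n\}^3/\epsilon^2$ | $\min\{p,\log n\}/\epsilon^2$ |
| $\ell_\infty$, spectral | $n^{k-1}/\epsilon^2$ | $\log^3 n/\epsilon^2$ | $\log n/\epsilon^2$ |

First, we propose a tracking-and-correction (TAC) method and bound its complexity for arbitrary norms. No layer needs to be smooth, each sample is used at only one point, and no factor $\log(1/\epsilon)$ is lost.

Second, we prove an information-theoretic lower bound for every norm. With the upper bound, it identifies the Banach lattices in which a dimension-free $O(1/\epsilon^2)$ complexity is possible.

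Third, we improve the strongly convex part of the theorem in [20]. Its authors ask whether their quadratic dependence on $1/\alpha$ can be reduced. A restarted TAC method makes it linear in the leading term.

Several of our tools have precedents.

- Auxiliary layer inputs tied together by multipliers, and the layerwise decomposition of the gap, come from [20].
- Jacobian corrections of tracked values appear in [5, 15]. Evaluating a derivative at a random point of a segment to remove bias appears in [8].
- Variance reduction along a binary tree is used in [2].
- Prox-terms with several centers appear in [1], sums of online learners on nested intervals in [6], and uniformly convex regularizers in [16].
- Our smoothness condition on norms is a variant of that in [12], and restarting is standard [7].

The main work is to couple these tools. We make the tracking errors payable out of the movement of the iterates. We then cancel the errors on long time scales by feedback that moves too slowly to disturb the next layer.

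Section 2 treats the non-smooth problem and Section 3 the strongly convex one. Section 4 gives an application and Section 5 concludes.

### 1.3 Notations & Assumptions

Let $k\ge2$ and $n_0=1$. Each $\mathbb R^{n_i}$ has its own norm, always written $\|\cdot\|$. Those with $1\le i<k$ are called *hidden norms*. Matrices and row vectors carry the induced operator norms.

The set $X$ is convex and compact, $u$ is convex and continuous on $X$, and $x^*$ solves (1.1). Let $V$ be the Bregman distance of a differentiable function on $X$, with $V(x;\bar x)\ge\|x-\bar x\|^2/2$. For the initial point $x^0$, let $D>0$ satisfy $2V(x^*;x^0)\le D^2$. Conditions on $f_k$ are needed only on $X$.

**Assumption 1 (compositional convexity).** There are closed convex pointed cones $K_i\subset\mathbb R^{n_i}$, $0\le i<k$, with $K_0=\mathbb R_+$, and Borel matrix-valued maps $f_i'$, such that:

- $f_i(\bar y)-f_i(y)-f_i'(y)(\bar y-y)\in K_{i-1}$ for all $y,\bar y$ and $i\le k$;
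- for $i<k$, every product $f_1'(y_1)\cdots f_i'(y_i)$ is non-negative on $K_i$.

The assumption of [20] is the case where $K_{i-1}=\{0\}$ for affine $f_i$ and $K_{i-1}$ is the non-negative orthant otherwise.

**Assumption 2 (oracles).** A query to $\mathcal{SO}_i$ at $y$ uses fresh independent randomness $\xi$. It returns unbiased estimates $f_i(y,\xi)$ and $f_i'(y,\xi)$ of $f_i(y)$ and $f_i'(y)$, with

$$\mathbb E\|f_i'(y,\xi)\|^2\le M_i^2,\qquad \mathbb E\|f_i(y,\xi)-f_i(y)\|^2\le\sigma_{f_i}^2 .$$

Here $M_i>0$. We write

$$M_{i:j}:=\prod_{l=i}^jM_l,\qquad G:=M_{1:k},\qquad \sigma:=\max_{1\le i<k}M_{1:i}\,\sigma_{f_{i+1}}.$$

Two numbers describe the geometry of a norm. We call it *$\kappa$-smoothable*, $\kappa\ge1$, if the square $\phi$ of some norm satisfies

$$\|y\|^2\le\phi(y)\le4\|y\|^2,\qquad \phi(y+h)+\phi(y-h)\le2\phi(y)+2\kappa\|h\|^2.\tag{1.2}$$

We call it *$q$-convexifiable* if there is a continuous function $\omega$ from its unit ball to $[0,1]$ with $\omega(0)=0$ and

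$$\omega\Big(\frac{a+a'}2\Big)\le\frac{\omega(a)+\omega(a')}2-\Big(\frac{\|a-a'\|}4\Big)^q.\tag{1.3}$$

Both properties persist when $\kappa$ or $q$ is increased. The next lemma is proved in the Appendix.

**Lemma 1.**

a) The $\ell_p$ and Schatten-$p$ norms, $2\le p<\infty$, admit $\kappa=p-1$ and $q=p$.

b) For $n\ge4$ and $\log_2n\le p\le\infty$, the $\ell_p^n$ norm and the Schatten-$p$ norm of $n\times n$ matrices admit $\kappa=4\log_2n$ and $q=\log_2n$.

c) Suppose that a norm $|\cdot|$ satisfies $\|\cdot\|\le|\cdot|\le d\|\cdot\|$ and $|y+h|^2+|y-h|^2\le2|y|^2+2\kappa_0|h|^2$. Then $\|\cdot\|$ admits $\kappa=2\kappa_0d^2$. If $|\cdot|$ is Euclidean, $\|\cdot\|$ also admits $q=\max\{2,2\log_2d\}$.

d) For every $\kappa$ there is a finite $q(\kappa)$ such that every $\kappa$-smoothable norm, in any dimension, is $q(\kappa)$-convexifiable.

## 2 General Non-smooth Multi-layer Problem

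We multiply the $i$th hidden norm by $M_{1:i}$, which changes none of $\kappa,q,G,\sigma$. In the algorithm and the convergence proofs we may therefore assume

$$M_1=\dots=M_{k-1}=1,\qquad M_k=G,\qquad \sigma_{f_i}\le\sigma\quad(i\ge2).$$

### 2.1 The TAC Method

Our starting point is a perturbed objective. Given $x\in X$ and residuals $r=(r_1,\dots,r_{k-1})$, put

$$y_k=x,\qquad y_i=f_{i+1}(y_{i+1})+r_i,\qquad F(x,r):=f_1(y_1),\qquad \pi_i(x,r):=f_1'(y_1)\cdots f_i'(y_i).$$

Thus $f(x)=F(x,0)+u(x)$.

**Lemma 2.** If $U$ is uniform on $[0,1]$ and independent of $\xi$, then

$$\mathbb E[f_i'(y+U\Delta,\xi)\Delta]=f_i(y+\Delta)-f_i(y).\tag{2.1}$$

Moreover, $F$ is convex and, with $\pi_i=\pi_i(x,r)$,

$$F(\bar x,\bar r)\ge F(x,r)+\pi_k(\bar x-x)+\sum_{i<k}\pi_i(\bar r_i-r_i),\tag{2.2}$$

$$|F(\bar x,\bar r)-F(x,r)|\le G\|\bar x-x\|+\sum_{i<k}\|\bar r_i-r_i\|.\tag{2.3}$$

*Proof.* Let the row vector $\mu$ be non-negative on $K_{i-1}$. The function $s\mapsto\mu f_i(y+s\Delta)$ is convex with the bounded subgradient $\mu f_i'(y+s\Delta)\Delta$. Its increment over $[0,1]$ is therefore the integral of this subgradient. Since $K_{i-1}$ is closed and pointed, such $\mu$ span the dual space. This proves (2.1). Hence $f_i$ is $M_i$-Lipschitz, which gives (2.3).

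Let $\bar y_i$ correspond to $(\bar x,\bar r)$. Assumption 1 gives $f_1(\bar y_1)-f_1(y_1)\ge\pi_1(\bar y_1-y_1)$ and, for $i<k$,

$$\pi_i(\bar y_i-y_i)\ge\pi_i(\bar r_i-r_i)+\pi_{i+1}(\bar y_{i+1}-y_{i+1}).$$

Chaining these inequalities proves (2.2), and convexity follows. ∎

By Lemma 2, the residuals need not be small at each iteration. It is enough that their average is small and that they do not correlate positively with the $\pi_i$. The method arranges this in three ways.

*Tracking.* Let $N=2^H$ with $H\ge1$. For an integer $t\ge1$, let $2^{\ell(t)}$ be the largest power of two dividing $t$. Call $\ell(t)$ the *level* of $t$ and $t^-:=t-2^{\ell(t)}$ its *parent*. We estimate inner values at time $t$ from those at time $t^-$ by (2.1).

*Anchoring.* The $x$-update has one prox-center for each level. This produces negative terms of the same form as the tracking variance.

*Correction.* Fix an integer $q\ge3$. Level $j$ belongs to *band* $\lfloor j/q\rfloor$. For $1\le t<N$, the bands that occur are $0,\dots,\bar g$, where $\bar g:=\lfloor(H-1)/q\rfloor$. A *$g$-block* is a set of $2^{gq}$ consecutive times starting at a multiple of $2^{gq}$. We write $t_g$ for the start of the $g$-block containing $t$. The sampling effort decreases geometrically from band to band, so higher bands have larger errors. However, the error of band $g$ is constant on each $g$-block, and an online learner restarted on that block can compete with it.

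Let $\phi_i$ and $\omega_i$ satisfy (1.2) and (1.3) for the $i$th hidden norm. Given $R,b>0$, define

$$\theta_j:=2^{-\lfloor j/q\rfloor/4},\quad b_j:=\lceil b\,2^j\theta_j\rceil,\quad R_g:=2^{g/2}R,\quad \gamma_g:=\tfrac13\,2^{-g(q-1)},\quad \Psi_i(S):=\sqrt{N^2R^2+\phi_i(S)}.$$

Note that $\sum_{j\ge0}\theta_j\le7q$.

---

**Algorithm 1** Tracking-and-Correction (TAC) Method

**Input:** $x^0\in X$, $N$, $q$, numbers $\eta,R,b>0$, and an integer $c\ge1$. Set $S_i^0=0$ for $i<k$.

**For** $t=0,\dots,N-1$, using fresh samples in every step:

1. For $i<k$, set $w_i^t=\sum_{g=1}^{\bar g}R_g\,a_i^{t,g}$, where
$$a_i^{t,g}=\arg\min_{\|a\|\le1}\Big\{\gamma_g\sum_{s=t_g}^{t-1}h_i^s\,a+\omega_i(a)\Big\}.$$

2. Set $y_k^t=x^t$. For $i=k-1,\dots,1$, compute $v_i^t$ as follows and set $y_i^t=v_i^t+w_i^t$. If $t=0$, let $v_i^0$ be the mean of $cN$ samples $f_{i+1}(y_{i+1}^0,\xi)$. Otherwise, with $\Delta=y_{i+1}^t-y_{i+1}^{t^-}$ and independent uniform $U_m\in[0,1]$, let
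$$v_i^t=v_i^{t^-}+\frac1{b_{\ell(t)}}\sum_{m=1}^{b_{\ell(t)}}f_{i+1}'\big(y_{i+1}^{t^-}+U_m\Delta,\ \xi_m\big)\Delta.$$

3. Query each layer once and set $\hat\pi_i^t=f_1'(y_1^t,\xi_1)\cdots f_i'(y_i^t,\xi_i)$ for $i\le k$.

4. For $i<k$, set $\lambda_i^t=\Psi_i'(S_i^t)$ and $h_i^t=\hat\pi_i^t+\lambda_i^t$. Set $S_i^{t+1}=S_i^t+y_i^t-\hat f_{i+1}^t$, where $\hat f_{i+1}^t$ is the mean of $c$ samples $f_{i+1}(y_{i+1}^t,\xi)$.

5. Set
$$x^{t+1}=\arg\min_{x\in X}\Big\{\hat\pi_k^tx+u(x)+\eta V(x;x^t)+\frac\eta q\sum_{j=0}^{\ell(t+1)}\theta_jV\big(x;x^{t+1-2^j}\big)\Big\}.$$

**Return** $\bar x^N=\frac1N\sum_{t=1}^Nx^t$.

---

If $q\ge H$, then $\bar g=0$ and $w_i^t=0$. In that case Step 4 can be skipped, and $R$, $\phi_i$, $\omega_i$ are not used.

For $j<H$, exactly $N/2^{j+1}$ of the times $1,\dots,N-1$ have level $j$. Hence the number of queries to each oracle is at most

$$2cN+N+\sum_{j<H}\frac N{2^{j+1}}(b2^j\theta_j+1)\le N(3.5\,qb+2c+2).\tag{2.4}$$

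### 2.2 Convergence Results

The proof of our main theorem is in Subsection 2.4.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let the hidden norms be $\kappa$-smoothable. Let $q\ge3$ be an integer such that either

- $2^q\ge\kappa$ and the hidden norms are $q$-convexifiable, or
- $q\ge\log_2N$.

Run Algorithm 1 with

$$\eta=\frac{G\sqrt N}D,\qquad R=\frac{GD}{k\sqrt N},\qquad b=64\kappa qk^2,\qquad c=1+\Big\lfloor\frac{\kappa k^2\sigma^2}{G^2D^2}\Big\rfloor.\tag{2.5}$$

Then

$$\mathbb E[f(\bar x^N)-f(x^*)]\le\frac{260\,GD}{\sqrt N}.$$

Consequently, for $0<\epsilon\le GD$, expected error $\epsilon$ is reached with

$$O\Big(\frac{\kappa k^2\,(q^2G^2D^2+\sigma^2)}{\epsilon^2}\Big)\tag{2.6}$$

queries to each oracle. The implied constant is absolute.

We add three comments. First, Euclidean norms admit $\kappa=1$ and $q=3$, which recovers the order $1/\epsilon^2$ of [20]. Lemma 1 a) and b) give the other upper bounds in Table 1. By Lemma 1 d), a bound on $\kappa$ alone already makes (2.6) dimension-free.

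Second, the alternative $q\ge\log_2N$ shows that $q$ in (2.6) never needs to exceed $O(\log(2GD/\epsilon))$. In the sup-norm, the dependence on the width is thus at most $\log n\cdot\min\{\log n,\log(2GD/\epsilon)\}^2$.

Third, the theorem is aimed at problems with a general non-smooth layer or with substantial noise. When neither is present, [20] has faster deterministic terms, of order $1/N$ or $1/N^2$. We do not reproduce those.

### 2.3 Lower Complexity Bound

The next result shows that some dependence on the geometry is necessary. It places no restriction on how a method uses its samples. The proof is in the Appendix.

**Theorem 2.** Let $z_1,\dots,z_m$ lie in the unit ball of a norm on $\mathbb R^n$. Put

$$\tau:=\frac1{\sqrt m}\,\mathbb E\Big\|\sum_{j=1}^m\varepsilon_jz_j\Big\|,$$

where the $\varepsilon_j$ are independent uniform signs. Let $G,D,\sigma>0$ and $N\ge m\max\{1,\sigma^2/(GD)^2\}$. For every randomized method making at most $N$ queries, there is a two-layer problem with this hidden norm, satisfying Assumptions 1 and 2 with constants $G,D,\sigma$, on which its output $\hat x$ obeys

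$$\mathbb E[f(\hat x)-f(x^*)]\ge\frac{\tau\sigma}{24\sqrt N}.$$

So $\Omega(\tau^2\sigma^2/\epsilon^2)$ queries are needed for small $\epsilon$. Inserting identity layers extends this to any depth.

Consider $\ell_p^n$ with $n\ge4$. For $2\le p\le\infty$, take $m=\lfloor\min\{p,\log_2n\}\rfloor$. Index $2^m$ coordinates by $s\in\{\pm1\}^m$, put $z_j(s)=2^{-m/p}s_j$, and set the remaining coordinates to zero. The coordinate $s=\varepsilon$ shows that $\tau^2\ge m/4$. Diagonal matrices give the same bound for Schatten norms. For $1\le p\le2$, the unit vectors give $\tau^2=n^{2/p-1}$.

Comparing with Lemma 1, the term $\kappa\sigma^2/\epsilon^2$ in (2.6) is optimal up to an absolute factor in every $\ell_p^n$. When $\sigma$ is of order $GD$ and $k$ is fixed, the whole bound is optimal in these spaces up to the factor $q^2$.

Recall that a Banach space has *type 2* if $\mathbb E\|\sum_j\varepsilon_jz_j\|^2\le T^2\sum_j\|z_j\|^2$ for some $T$ and all finite families $(z_j)$.

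**Corollary 1.** For a Banach lattice $E$, the following are equivalent.

a) $E$ has type 2.

b) There is a constant $C_E$ such that, whenever the hidden spaces are finite-dimensional subspaces of $E$ and $\epsilon\le GD$, some method solves all problems satisfying Assumptions 1 and 2 to expected error $\epsilon$ with $C_Ek^2(G^2D^2+\sigma^2)/\epsilon^2$ queries per layer.

*Proof.* A Banach lattice of type 2 has an equivalent 2-uniformly smooth norm [13, Section 1.f], that is, a norm $|\cdot|$ as in Lemma 1 c). Lemma 1 c) and d) and Theorem 1 then give b).

Conversely, b) and Theorem 2 with $\sigma=GD$ bound $\tau$ uniformly over all finite families of unit vectors in $E$. By Kahane's inequality, this is the type 2 inequality for vectors of equal norm. That special case implies type 2 [9]. ∎

### 2.4 Convergence Proofs

The function $\phi$ in (1.2) is convex and has second differences $O(\|h\|^2)$, so it is differentiable. Also, $s\mapsto\phi(y+sh)-\kappa s^2\|h\|^2$ is concave. Therefore

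$$\phi(y+h)\le\phi(y)+\phi'(y)h+\kappa\|h\|^2.\tag{2.7}$$

Applying (2.7) successively to martingale differences $\zeta_1,\zeta_2,\dots$ gives, for fixed $y$,

$$\mathbb E\,\phi\Big(y+\sum_m\zeta_m\Big)\le\phi(y)+\kappa\sum_m\mathbb E\|\zeta_m\|^2,\qquad \mathbb E\Big\|\sum_m\zeta_m\Big\|^2\le\kappa\sum_m\mathbb E\|\zeta_m\|^2.\tag{2.8}$$

Sums over $t$ run from $0$ to $N-1$. All vectors generated by the algorithm are square integrable. Let $\mathcal F_t$ be the history up to the end of Step 2 of iteration $t$, and put

$$r_i^t:=y_i^t-f_{i+1}(y_{i+1}^t).$$

The $y_i^t$ are then exactly the points that define $F(x^t,r^t)$. By independence, $\mathbb E[\hat\pi_i^t\mid\mathcal F_t]=\pi_i(x^t,r^t)$. Since $\Psi_i$ is 2-Lipschitz, we have $\|\lambda_i^t\|\le2$. Thus, for $i<k$,

$$\mathbb E[\|\hat\pi_k^t\|^2\mid\mathcal F_t]\le G^2,\qquad \mathbb E[\|\hat\pi_i^t\|^2\mid\mathcal F_t]\le1,\qquad \mathbb E[\|h_i^t\|^2\mid\mathcal F_t]\le9.\tag{2.9}$$

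We first decompose the optimality gap. Convexity and (2.3) give

$$Nf(\bar x^N)\le\sum_t\big[F(x^t,r^t)+G\|x^{t+1}-x^t\|+u(x^{t+1})\big]+\sum_{i<k}\Big\|\sum_tr_i^t\Big\|.$$

Bounding $F(x^t,r^t)$ by (2.2) with $(\bar x,\bar r)=(x^*,0)$, we obtain

$$N\,\mathbb E[f(\bar x^N)-f(x^*)]\le Q_0+\sum_{i=1}^{k-1}Q_i,\tag{2.10}$$

where

$$Q_0:=\mathbb E\sum_t\big[\hat\pi_k^t(x^t-x^*)+G\|x^{t+1}-x^t\|+u(x^{t+1})-u(x^*)\big],$$

$$Q_i:=\mathbb E\Big[\sum_t\hat\pi_i^tr_i^t+\Big\|\sum_tr_i^t\Big\|\Big].$$

These terms are linked through the weighted variation of a random sequence $z$ along the tree,

$$W(z):=\sum_{s=1}^{N-1}\theta_{\ell(s)}\,\mathbb E\|z^s-z^{s^-}\|^2 .$$

Its square root is a seminorm.

**Lemma 3 (anchoring).** For every $\eta>0$,

$$Q_0\le8\eta V(x^*;x^0)+\frac{2NG^2}\eta-\frac\eta{2q}W(x).$$

*Proof.* Write $T(s,s'):=V(x^*;x^{s'})-V(x^*;x^s)-V(x^s;x^{s'})$. The optimality condition of Step 5 and the three-point identity give, with $s=t+1$,

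$$\hat\pi_k^t(x^s-x^*)+u(x^s)-u(x^*)\le\eta T(s,s-1)+\frac\eta q\sum_{j\le\ell(s)}\theta_jT(s,s-2^j).$$

Sum over $s=1,\dots,N$. A given $j$ occurs exactly when $2^j$ divides $s$, so the terms $V(x^*;\cdot)$ telescope for each $j$ separately. In total they contribute at most $(\eta+7\eta)V(x^*;x^0)$.

The last part of $\eta T(s,s-1)$ is used in

$$\hat\pi_k^t(x^t-x^s)+G\|x^s-x^t\|-\eta V(x^s;x^t)\le\frac{(\|\hat\pi_k^t\|+G)^2}{2\eta}.$$

The right side has expectation at most $2G^2/\eta$. Of the remaining non-positive terms, we keep those with $j=\ell(s)$ and $s<N$. Their expected sum is at most $-\eta W(x)/(2q)$. ∎

The next lemma shows that the corrections learn fast enough while moving slowly. We drop the layer index. We also set $a^{t,0}=0$, which agrees with the formula in Step 1.

**Lemma 4 (correction).** Let the hidden norm be $q$-convexifiable.

a) For $0\le g\le\bar g$, every $g$-block $I\subset\{0,\dots,N-1\}$ and every random $a$ in the unit ball,

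$$\mathbb E\sum_{t\in I}h^t(a^{t,g}-a)\le15\,|I|\,2^{-g}.$$

b) $W(w)\le350\,qNR^2$.

*Proof.* Let $P(\mu)$ minimize $\mu a+\omega(a)$ over the unit ball. Put $a=P(\mu)$, $a'=P(\mu')$ and $\delta=\|a-a'\|/4$. Comparing $a$ with the midpoint and using (1.3) gives

$$\mu(a'-a)+\omega(a')-\omega(a)\ge2\delta^q.$$

Adding the symmetric inequality yields $4\delta^q\le4\delta\|\mu-\mu'\|$. So the minimizer is unique, $P(0)=0$, and

$$\|P(\mu)-P(\mu')\|\le4\|\mu-\mu'\|^{1/(q-1)}.\tag{2.11}$$

a) For $t\in I$, let $\tilde a^t=P(\gamma_g\sum_{s=t_g}^th^s)$. Induction on $t$ gives the pathwise "be the leader" inequality

$$\gamma_g\sum_{s=t_g}^th^s\tilde a^s\le\min_{\|a\|\le1}\Big\{\gamma_g\sum_{s=t_g}^th^sa+\omega(a)\Big\}.$$

Together with $\omega\le1$ and (2.11), it implies

$$\sum_{t\in I}h^t(a^{t,g}-a)\le\frac1{\gamma_g}+4\gamma_g^{1/(q-1)}\sum_{t\in I}\|h^t\|^{q/(q-1)}.$$

The first term equals $3|I|2^{-g}$. By (2.9), $\mathbb E\|h^t\|^{q/(q-1)}\le3^{q/(q-1)}$. Hence the second term has expectation at most $12|I|2^{-g}$.

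b) Let $s$ have level $j$. If $gq\le j$, then $s$ and $s^-$ both start $g$-blocks, and $a^{s,g}=a^{s^-,g}=0$. If $gq>j$, they lie in the same $g$-block at distance $2^j$. In that case (2.11), (2.9), Jensen's inequality and $q\ge3$ give

$$\big(\mathbb E\|a^{s,g}-a^{s^-,g}\|^2\big)^{1/2}\le4(3\gamma_g2^j)^{1/(q-1)}\le4\cdot2^{-g}2^{j/2}.$$

Multiply by $R_g$ and sum over $g\ge1$. Since $4\sum_{g\ge1}2^{-g/2}<10$, we get $\mathbb E\|w^s-w^{s^-}\|^2\le100R^22^j$. Therefore

$$W(w)\le\sum_{j<H}\frac N{2^{j+1}}\,\theta_j\cdot100R^22^j\le350\,qNR^2.\qquad∎$$

We turn to the tracking error $e_i^t:=v_i^t-f_{i+1}(y_{i+1}^t)$. Let $A(t):=\{t,t^-,(t^-)^-,\dots\}\setminus\{0\}$, with $A(0)=\emptyset$. Split the error by bands:

$$e_i^t=e_i^0+\sum_{g=0}^{\bar g}e_i^{t,g},\qquad e_i^{t,g}:=\sum_{s\in A(t):\ \lfloor\ell(s)/q\rfloor=g}\big(e_i^s-e_i^{s^-}\big).$$

Passing to the parent deletes the lowest non-zero binary digit. So the members of $A(t)$ of level at least $gq$ depend only on $t_g$. In particular, $e_i^{t,g}$ is constant on each $g$-block and is $\mathcal F_{t_g}$-measurable. Define

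$$Z_i:=\sum_{g=0}^{\bar g}2^{-g/2}\sum_t\mathbb E\|e_i^{t,g}\|^2.$$

**Lemma 5 (tracking).** For any choice of the parameters and any $i<k$,

$$\mathbb E\|e_i^0\|^2\le\frac{\kappa\sigma^2}{cN},\qquad Z_i\le\frac{4\kappa}b\Big(G\sqrt{W(x)}+\sum_{l<k}\sqrt{W(w_l)}\Big)^2.$$

*Proof.* The first bound follows from (2.8).

For the second, condition on the history just before $v_i^s$ is sampled. By (2.1), $e_i^s-e_i^{s^-}$ is the mean of $b_{\ell(s)}$ independent centered vectors. Each has second moment at most $4M_{i+1}^2\|y_{i+1}^s-y_{i+1}^{s^-}\|^2$. Taken in the order of sampling, all the vectors that make up $e_i^{t,g}$ are martingale differences, so (2.8) applies to their sum.

A given $s$ belongs to $A(t)$ for exactly $2^{\ell(s)}$ values of $t$, and $2^{-g/2}=\theta_j^2$ for $j$ in band $g$. Hence

$$Z_i\le\sum_{s=1}^{N-1}\theta_{\ell(s)}^2\,2^{\ell(s)}\,\frac{4\kappa M_{i+1}^2\,\mathbb E\|y_{i+1}^s-y_{i+1}^{s^-}\|^2}{b\,2^{\ell(s)}\theta_{\ell(s)}}=\frac{4\kappa}bM_{i+1}^2W(y_{i+1}).$$

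Finally, Step 2 and the convexity of $\|\cdot\|^2$ give $W(v_l)\le M_{l+1}^2W(y_{l+1})$. Thus

$$\sqrt{W(y_l)}\le M_{l+1}\sqrt{W(y_{l+1})}+\sqrt{W(w_l)}.$$

Iterating this from $y_k=x$ completes the proof. ∎

**Proposition 1.** Under the hypotheses of Theorem 1, $Q_i\le78NR+4Z_i/R$ for $1\le i<k$.

*Proof.* We drop the index $i$. By (2.5), $\kappa\sigma^2/c\le NR^2$, so $\mathbb E\|e^0\|^2\le R^2$.

If $\bar g=0$, then $r^t=e^0+e^{t,0}$. Using (2.9) and $2\|e\|\le R+\|e\|^2/R$, we get

$$Q\le2\sum_t\mathbb E\|r^t\|\le3NR+Z/R.$$

Now let $\bar g\ge1$. Then $q<H$, so the first alternative of Theorem 1 holds. Since $H\ge\bar gq+1\ge\bar g+q$, we have

$$\kappa2^{\bar g}\le N.\tag{2.12}$$

The residual is

$$r^t=e^0+\sum_{g=0}^{\bar g}\big(R_ga^{t,g}+e^{t,g}\big).\tag{2.13}$$

*The multiplier.* Step 4 reads $S^{t+1}=S^t+r^t+\nu^t$. Given $\mathcal F_t$, the vector $\nu^t$ is the mean of $c$ independent centered vectors with second moments at most $\sigma^2$. By (2.8) and (2.7),

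$$\mathbb E[\phi(S^{t+1})\mid\mathcal F_t]\le\phi(S^t)+\phi'(S^t)r^t+\kappa\|r^t\|^2+NR^2.$$

Concavity of the square root gives $\Psi(S')\le\Psi(S)+[\phi(S')-\phi(S)]/(2\Psi(S))$. Also, $\Psi\ge\Psi(0)=NR$ and $\lambda^t=\phi'(S^t)/(2\Psi(S^t))$. Summing over $t$ yields

$$\mathbb E\,\Psi(S^N)\le\tfrac32NR+\mathbb E\sum_t\lambda^tr^t+\frac\kappa{2NR}\sum_t\mathbb E\|r^t\|^2.$$

Next, $\|\sum_tr^t\|\le\Psi(S^N)+\|\sum_t\nu^t\|$, and (2.8) gives $\mathbb E\|\sum_t\nu^t\|\le NR$. Therefore

$$Q\le\tfrac52NR+\mathbb E\sum_th^tr^t+\frac\kappa{2NR}\sum_t\mathbb E\|r^t\|^2.\tag{2.14}$$

*The linear term.* Fix a $g$-block $I$, and let $z$ be the common value of $e^{t,g}$ on it. Put $a=-z/\max\{R_g,\|z\|\}$. Then

$$R_ga^{t,g}+z=R_g(a^{t,g}-a)+(z+R_ga),\qquad \|z+R_ga\|=(\|z\|-R_g)_+\le\frac{\|z\|^2}{4R_g}.$$

The vector $z$ is $\mathcal F_t$-measurable for all $t\in I$. So Lemma 4 a) and (2.9) give

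$$\mathbb E\sum_{t\in I}h^t(R_ga^{t,g}+z)\le|I|\,2^{-g/2}\Big(15R+\frac{3\,\mathbb E\|z\|^2}{4R}\Big).$$

Sum over blocks and bands, using $15\sum_{g\ge0}2^{-g/2}<52$. Adding $\mathbb E\sum_th^te^0\le3NR$, we obtain

$$\mathbb E\sum_th^tr^t\le55NR+\frac{3Z}{4R}.\tag{2.15}$$

*The quadratic term.* We have $\sum_{g\le\bar g}2^{g/2}\le3.5\cdot2^{\bar g/2}$. By the triangle and Cauchy–Schwarz inequalities,

$$\mathbb E\|e^0+w^t\|^2\le4.5^2\cdot2^{\bar g}R^2,\qquad \Big\|\sum_ge^{t,g}\Big\|^2\le3.5\cdot2^{\bar g/2}\sum_g2^{-g/2}\|e^{t,g}\|^2.$$

Since $\bar g\ge1$, (2.13) now gives $\sum_t\mathbb E\|r^t\|^2\le2^{\bar g}(41NR^2+5Z)$. By (2.12), the last term of (2.14) is at most $20.5NR+2.5Z/R$. Combining this with (2.14) and (2.15) proves the claim. ∎

**Proof of Theorem 1.** We have $W(w_l)\le350qNR^2$, by Lemma 4 b) if $\bar g\ge1$ and trivially otherwise. Lemma 5 and $b=64\kappa qk^2$ then give

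$$Z_i\le\frac{8\kappa}b\big(G^2W(x)+350\,k^2qNR^2\big)=\frac{G^2W(x)}{8qk^2}+\frac{175}4NR^2.$$

By Proposition 1 and the identity $G^2/(kR)=\eta$,

$$\sum_{i=1}^{k-1}Q_i\le253\,kNR+\frac\eta{2q}W(x).$$

The last term is cancelled by the negative term in Lemma 3. Hence (2.10) yields

$$N\,\mathbb E[f(\bar x^N)-f(x^*)]\le4\eta D^2+\frac{2NG^2}\eta+253\,kNR=259\,GD\sqrt N.$$

For (2.6), take $N$ to be the least power of two that is at least $(260GD/\epsilon)^2$, and apply (2.4). ∎

## 3 Strongly Convex Problem with Smooth Outer Layers

In this section the norm on $X$ is Euclidean and $V(x;\bar x)=\|x-\bar x\|^2/2$. The hidden norms remain arbitrary, and $f_k$ may be non-smooth. We assume

$$f(x)-f(x^*)\ge\frac\alpha2\|x-x^*\|^2\quad(x\in X),\qquad \|f_i'(y)-f_i'(\bar y)\|\le L_i\|y-\bar y\|\quad(i<k).\tag{3.1}$$

The first condition holds if $u$ is $\alpha$-strongly convex. Put

$$\tilde L:=\sum_{i<k}M_{1:i-1}L_iM_{i+1:k}^2,\qquad \Lambda:=\tilde L/G^2.$$

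Both numbers are unchanged by the rescaling of Section 2, after which $\Lambda=\sum_{i<k}L_i$.

**Theorem 3.** Let Assumptions 1 and 2 and (3.1) hold, with $\kappa$-smoothable hidden norms. Let $N_0\ge8$ be a power of two with

$$N_0/\log_2^2N_0\ge512\,\kappa k^2\tilde L/\alpha.$$

Run Algorithm 1 with lengths $N'=2N_0,4N_0,\dots,N$, starting each run from the output of the previous one. In the run of length $N'$, use

$$q=\log_2N',\qquad b=1/q,\qquad c=1,\qquad \eta=\alpha N'/32.$$

Then each oracle is queried at most $15N$ times, and the final output $\hat x$ satisfies

$$\mathbb E[f(\hat x)-f(x^*)]\le\frac{N_0^2}{N^2}\,[f(x^0)-f(x^*)]+\frac{128\,G^2}{\alpha N}+\frac{4\kappa k^2\Lambda\sigma^2}N.$$

In [20], the terms of order $1/N$ carry an additional factor $1+\tilde L/\alpha$. Theorem 3 removes this factor without the mean-square smoothness used in [10]. The price is the initial length $N_0$, which is nearly linear in $\tilde L/\alpha$. Also, $G^2$ bounds a second moment, whereas [20] has a variance when all layers are smooth.

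*Proof.* Consider one run, and write $N$ for its length and $x^0$ for its starting point. Here $w_i^t=0$. By (2.4), the run makes at most $7.5N$ queries per oracle, which gives the total count.

Replacing $r$ by $0$ in the definition of $F$ moves each $y_j$, $j<k$, by at most $\sum_l\|r_l\|$. The outer Jacobians have norm at most one. Hence, for $i<k$,

$$\|\pi_i(x,r)-\pi_i(x,0)\|\le\Lambda\sum_l\|r_l\|.$$

Apply (2.2) from $(x,0)$ to $(x,r)$, and again from $(x,r)$ to $(x^*,0)$. This gives

$$\begin{aligned}F(x,0)-F(x^*,0)&\le\pi_k(x,r)(x-x^*)+\sum_{i<k}[\pi_i(x,r)-\pi_i(x,0)]\,r_i\\&\le\pi_k(x,r)(x-x^*)+k\Lambda\sum_{i<k}\|r_i\|^2.\end{aligned}$$

Use this at $(x^t,r^t)$, together with $F(x^{t+1},0)\le F(x^t,0)+G\|x^{t+1}-x^t\|$ and convexity. We obtain

$$N\,\mathbb E[f(\bar x^N)-f(x^*)]\le Q_0+k\Lambda\sum_{i<k}\sum_t\mathbb E\|r_i^t\|^2.$$

Since $r_i^t=e_i^0+e_i^{t,0}$, Lemma 5 gives $\sum_t\mathbb E\|r_i^t\|^2\le2\kappa\sigma^2+8\kappa qG^2W(x)$. The ratio $N/\log_2^2N$ increases for $N\ge8$, so the choice of $N_0$ ensures $8\kappa qk^2\Lambda G^2\le\eta/(2q)$. Lemma 3 therefore absorbs the terms in $W(x)$, and

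$$\mathbb E[f(\bar x^N)-f(x^*)]\le\frac\alpha8\|x^0-x^*\|^2+\frac CN\le\frac14[f(x^0)-f(x^*)]+\frac CN,$$

where $C:=64G^2/\alpha+2\kappa k^2\Lambda\sigma^2$.

Apply this to each run, conditionally on the earlier ones. The expected gaps satisfy $\epsilon_m\le\epsilon_{m-1}/4+C/(2^mN_0)$. By induction, $\epsilon_m\le4^{-m}\epsilon_0+2C/(2^mN_0)$. ∎

## 4 Application

We consider a design problem against a dynamic opponent. A planner chooses $x$ in a Euclidean set $X$ of diameter $D$. An opponent then moves through $k-1$ stages on $n\ge2$ states.

With $i$ stages elapsed, counting the current one, a move from $s$ to $s'$ earns the opponent $\rho_i(x,s,s')+\xi_{i,s,s'}$. The shocks are observed just before the move. They are independent across stages and bounded in absolute value by $B$, and their law is available only through samples. The final state $s$ earns $\rho_k(x,s)$. All the $\rho_i$ are convex and $M$-Lipschitz in $x$ on the whole space. The planner minimizes the opponent's optimal expected reward.

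Dynamic programming puts this problem in the form (1.1). The layers are $f_k(x)=(x,(\rho_k(x,s))_s)$ and

$$f_i(x,y)=\Big(x,\ \big(\mathbb E\max_{s'}\{\rho_i(x,s,s')+\xi_{i,s,s'}+y_{s'}\}\big)_s\Big),\qquad 1<i<k.$$

The layer $f_1$ is the same expectation, taken at the initial state only.

These layers are stochastic and in general non-smooth. When one coordinate of $y$ is large, every state selects it. The $y$-block of the Jacobian then has spectral norm $\sqrt n$. The Euclidean bound of [20] therefore carries a factor of at least $n^{k-2}$.

Instead, give the $i$th hidden space the cone $K_i=\{0\}\times\mathbb R_+^n$ and the norm

$$\|(x,y)\|=iM\|x\|_2+\|y\|_\infty .$$

Fix a rule for breaking ties. The sampled Jacobians of the outer layers map $K_i$ into $K_{i-1}$ and have norm at most one. So Assumptions 1 and 2 hold with $G=kM$ and $\sigma\le2B$.

With $p=2\log_2n$, the function $\phi(x,y)=2(i^2M^2\|x\|_2^2+\|y\|_p^2)$ satisfies (1.2) with $\kappa=8\log_2n$. Lemma 1 c) with $d^2=2n$ gives $q=O(\log n)$. By Theorem 1, the number of samples needed per stage is

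$$O\Big(\frac{k^4M^2D^2\log^3n+k^2B^2\log n}{\epsilon^2}\Big).$$

## 5 Conclusion

The order $1/\epsilon^2$ for non-smooth convex NSCO does not rely on Euclidean geometry. It holds with dimension-free constants for all uniformly smoothable hidden norms, and with polylogarithmic constants for the sup-norm and the spectral norm. For strongly convex problems with smooth outer layers, the leading term is linear in $1/\alpha$.

We have not determined whether the factor $q^2$ in (2.6) is necessary. In the sup-norm this leaves a gap between $\log n$ and $\log^3n$. We have also not tried to optimize the power of $k$.

## Appendix

### A.1 Technical lemma for norms

**Proof of Lemma 1.** For the $\ell_p$ and Schatten-$p$ norms with $2\le p<\infty$, the following inequalities hold (see [3]):

$$\|y+h\|_p^2+\|y-h\|_p^2\le2\|y\|_p^2+2(p-1)\|h\|_p^2,$$

$$\Big\|\frac{a+a'}2\Big\|_p^p+\Big\|\frac{a-a'}2\Big\|_p^p\le\frac{\|a\|_p^p+\|a'\|_p^p}2.$$

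a) Take $\phi=\|\cdot\|_p^2$ and $\omega=\|\cdot\|_p^p$.

b) Put $s=\log_2n$. Then $\|\cdot\|_p\le\|\cdot\|_s\le2\|\cdot\|_p$. Take $\phi=\|\cdot\|_s^2$ and $\omega=(\|\cdot\|_s/2)^s$.

c) The function $\phi(y)=2\min_z\{\|z\|^2+|y-z|^2\}$ is the square of a norm, and $\|y\|^2\le\phi(y)\le2\|y\|^2$. Using the minimizer for $y$ at the points $y\pm h$ gives

$$\phi(y+h)+\phi(y-h)\le2\phi(y)+4\kappa_0d^2\|h\|^2.$$

If $|\cdot|$ is Euclidean, take $\omega=|\cdot|^2/d^2$. With $\delta=\|a-a'\|/4\le1/2$, its midpoint gap is at least $4\delta^2/d^2\ge2^{2-q}\delta^2\ge\delta^q$.

d) Suppose the claim fails. Then for each integer $m$ there is a $\kappa$-smoothable space $E_m$ that is not $m$-convexifiable. The $\ell_2$-sum of the spaces $(E_m,\sqrt{\phi_m})$ is uniformly smooth by (1.2), and hence superreflexive. By Pisier's theorem [14], every superreflexive space has an equivalent norm $|\cdot|$ with

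$$\Big|\frac{a+a'}2\Big|^s+\beta|a-a'|^s\le\frac{|a|^s+|a'|^s}2$$

for some $s\ge2$ and $\beta>0$.

A fixed multiple of $|\cdot|^s$ maps the unit ball of every $E_m$ into $[0,1]$. Its midpoint gap is at least $\beta'(\|a-a'\|/4)^s$, where $\beta'\in(0,1]$ does not depend on $m$. Since $\|a-a'\|/4\le1/2$, every $E_m$ is $q$-convexifiable with $q=s+\log_2(1/\beta')$. This is a contradiction for $m\ge q$. ∎

### A.2 Lower complexity bound

**Proof of Theorem 2.** We embed mean estimation into (1.1) and use Assouad's hypercube argument.

Let $\delta=\frac13\sqrt{m/N}\le\frac13$. For $\vartheta\in\{\pm1\}^m$, a sample is a pair $\xi=(J,\chi)$. The index $J$ is uniform on $\{1,\dots,m\}$, and the sign $\chi$ has conditional mean $\delta\vartheta_J$. Let $X$ be the Euclidean ball of radius $D$ about $x^0=0$ in $\mathbb R^m$, and set

$$u=0,\qquad f_1(y)=\|y\|,\qquad f_2(x,\xi)=\frac G{\sqrt m}\sum_jx_jz_j-\frac\sigma2\,\chi z_J.$$

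The oracle for $f_1$ is exact. The assumptions hold with $K_1=\{0\}$, $M_1=1$, $M_2=G$ and $\sigma_{f_2}=\sigma$. The objective is

$$f(x)=\Big\|\frac G{\sqrt m}\sum_jx_jz_j-\mu_\vartheta\Big\|,\qquad \mu_\vartheta:=\frac{\sigma\delta}{2m}\sum_j\vartheta_jz_j.$$

It vanishes at $x=\sigma\delta\vartheta/(2G\sqrt m)$, which lies in $X$ by the condition on $N$.

Draw $\vartheta$ uniformly and reveal all $N$ samples $(J,\chi)$ to the method. This can only help it. Flipping one coordinate of $\vartheta$ changes the law of the data by a Kullback–Leibler divergence of

$$\frac Nm\,\delta\ln\frac{1+\delta}{1-\delta}\le\frac{3N\delta^2}m=\frac13.$$

By Pinsker's inequality, every estimate of $\vartheta_j$ errs with probability at least $1/4$.

Let $\vartheta'$ be an independent draw from the posterior law of $\vartheta$. Then $\mathbb E|\vartheta_j-\vartheta_j'|\ge1/2$, and by symmetry this expectation does not depend on $j$. Given the data and the internal randomness of the method, $\vartheta$ and $\vartheta'$ have the same law. The triangle inequality therefore gives

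$$\mathbb Ef(\hat x)\ge\tfrac12\,\mathbb E\|\mu_\vartheta-\mu_{\vartheta'}\|.$$

The posterior is a product measure. So, given the data, the differences $\vartheta_j-\vartheta_j'$ are independent and symmetric. Introducing independent signs $\varepsilon_j$ and applying Jensen's inequality, we conclude that

$$\mathbb Ef(\hat x)\ge\frac{\sigma\delta}{4m}\,\mathbb E\Big\|\sum_j\varepsilon_j|\vartheta_j-\vartheta_j'|\,z_j\Big\|\ge\frac{\sigma\delta}{8m}\,\tau\sqrt m=\frac{\tau\sigma}{24\sqrt N}.$$

This bounds the average over $\vartheta$, so the bound holds for at least one $\vartheta$. ∎
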